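# Cumulants and Gaussian fluctuations of the entanglement capacity of fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the entanglement capacity of random fermionic Gaussian states on $N$ modes, whose exact mean was found by Huang and Wei. For their two ensembles, with and without particle number constraint, we obtain every cumulant as a finite nested sum generated by an explicit recursion. For equal subsystems and a fixed particle number $N/2$, we reduce the variance to harmonic numbers and one further single sum. We then treat Jacobi-type densities with any fixed Dyson index $\beta>0$, which cover the ten Altland–Zirnbauer classes. We find the mean, including its constant term, and the variance up to an error $O(\ln^3N/N)$ that is uniform in subsystem size and filling. If the subsystem fraction stays away from zero, the error is $O(1/N)$ and the capacity is Gaussian up to $O(1/N)$ in total variation. This proves a conjecture of Bhattacharjee, Nandy and Pathak on the limiting variance, which we evaluate in closed form at half filling.

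*Keywords:* entanglement capacity, fermionic Gaussian states, cumulants, Jacobi ensemble, loop equations

## 1. Introduction

The entanglement capacity [1] is the variance of the modular Hamiltonian, whose mean is the entanglement entropy. Over random fermionic Gaussian states, the mean and variance of the entropy are known exactly [2, 3]. Their dependence on the symmetry class was studied in [4] for equal subsystems at half filling.

Less is known about the capacity. Bhattacharjee, Nandy and Pathak [5] obtained its volume-law coefficient at half filling in terms of hypergeometric and Kampé de Fériet functions. They conjectured from numerics that its variance tends to a continuous function of the subsystem fraction, and asked for that function in closed form. After special cases in [6], Huang and Wei [7] derived the exact mean with and without particle number constraint. They also proved that the mean per subsystem mode tends to $\pi^2/8-1$ when the dimension difference is fixed. They left the variance and the higher-order statistics open.

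In this work, we extend both results of [7]. The exact computation is extended from the mean to all cumulants. The limit is replaced by an approximation of the whole distribution, with explicit error bounds for all subsystem sizes, fillings and symmetry classes.

The exact part rests on the classical Toda and string equations of orthogonal polynomials. The use of shifts in the matrix dimension to compute cumulants follows Huang and Wei [8], who treated the entropy over the Hilbert–Schmidt ensemble. In the asymptotic part, the general form of the constant term and of the variance is known for regular test functions [9, 10]. The capacity, however, is singular at the two points that the spectrum may approach. Our contribution there is an estimate that is uniform through this transition, together with the explicit evaluations. We use Jacobi loop equations [11] with the moment method of Bourgade, Mody and Pain [12], and conclude by Stein's method as in [13, 14].

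Section 2 contains the formulation and the results, and section 3 the proofs. The intermediate sequences of the exact variance calculation are listed in appendix A.

## 2. Problem formulation and main results

### 2.1. Problem formulation

Split $N=m+n$ modes into subsystems of sizes $1\le m\le n$. The capacity of a pure Gaussian state is a function of the eigenvalues $x_i$ of the restricted covariance matrix [5, 7],
$$C=\sum_{i=1}^m u(x_i),\qquad u(x)=(1-x^2)\tau^2,\qquad \tau=\operatorname{artanh}x .\tag{1}$$

**– States with particle number constraint.** For $p$ particles, $m\le p\le n$, put $a=n-p$ and $b=p-m$. The eigenvalue density on $(-1,1)^m$ is proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_i(1-x_i)^{\frac\beta2(a+1)-1}(1+x_i)^{\frac\beta2(b+1)-1}.\tag{2}$$
The ensemble of [7] has $\beta=2$ (class A). The classes AI and AII have $\beta=1$ and $\beta=4$.

**– States without particle number constraint, and related classes.** The density on $(0,1)^m$ is proportional to
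$$\prod_{i<j}|x_i^2-x_j^2|^\beta\prod_i x_i^\alpha(1-x_i^2)^{\frac\beta2(n-m+1)-1}.\tag{3}$$
The ensemble of [7] has $(\beta,\alpha)=(2,0)$ (class D). The same family describes the other classes with particle–hole or chiral symmetry, each level being counted once (see [4, 15]):

| class | D | C | AIII | BDI | CII | CI | DIII |
|---|---|---|---|---|---|---|---|
| $(\beta,\alpha)$ | (2,0) | (2,2) | (2,1) | (1,0) | (4,3) | (1,1) | (4,1) |

All results below are statements about (1) under the densities (2) and (3).

### 2.2. Main results

We begin with $\beta=2$. Fix $a,b\ge0$ in (2) and let the number of eigenvalues be a variable $k$. For a list $G=(g_1,\dots,g_l)$ of polynomials in $x$ and $\tau$, let $\kappa_k(G)$ be the joint cumulant of $\sum_ig_1(x_i),\dots,\sum_ig_l(x_i)$, with $\kappa_0=0$.

Write $\dot g=dg/d\tau=(1-x^2)\,dg/dx$. A dot on a list acts by the Leibniz rule, so that
$$\kappa_k(h,\dot G)=\sum_j\kappa_k(h,g_1,\dots,\dot g_j,\dots,g_l).$$
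Let $\Delta$ be the forward difference in $k$, and set
$$N_k=2k+a+b,\qquad \gamma_k=\frac{4k(k+a)(k+b)(k+a+b)}{N_k^2(N_k^2-1)},$$
$$B_k(h;G)=\sum_{I\subseteq G}\Delta\kappa_k(x,I)\,\Delta\kappa_k(h,G\setminus I),$$
where $I$ runs over the $2^l$ sublists of $G$.

**Proposition 1.** *Let $\beta=2$.*

*(i) For $k\ge1$ and nonempty $G$,*
$$\kappa_k(x)=\frac{k(b-a)}{N_k},\qquad \kappa_k(x,G)=\frac{\kappa_k(\dot G)}{N_k}.\tag{4}$$

*(ii) For $h=x^j\tau^d$ and any $G$, possibly empty,*
$$\kappa_m(xh,G)=N_m\sum_{k=0}^{m-1}\frac{\prod_{i=k+1}^{m-1}(N_i-j)}{\prod_{i=k+1}^{m}(N_i+j)}\,\bigl(A_{k+1}+A_k+B_k(h;G)\bigr),\tag{5}$$
*where $A_0=0$ and $N_kA_k=\kappa_k(jx^{j-1}\tau^d+d\,x^j\tau^{d-1},G)+\kappa_k(h,\dot G)$.*

*(iii) For nonempty $G$,*
$$\kappa_m(G)=m\kappa_1(G)+\sum_{k=1}^{m-1}(m-k)\Bigl(\frac{\kappa_k(x,x,G)}{\gamma_k}-\sum_{|\Pi|\ge2}\prod_{J\in\Pi}\Delta^2\kappa_{k-1}(J)\Bigr),\tag{6}$$
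*where $\Pi$ runs over the set partitions of $G$ with at least two blocks, and*
$$\kappa_k(x,x,G)=\frac1{N_k^2-1}\sum_{i=0}^{k-1}(N_i+1)\bigl(\Delta\kappa_i(x,\dot G)-B_i(x;G)\bigr).\tag{7}$$

*(iv) Formulas (4)–(7) reduce every $\kappa_m(G)$, and in particular every cumulant $\kappa_m(u,\dots,u)$ of the capacity, to the polygamma values*
$$\kappa_1(\underbrace{\tau,\dots,\tau}_{d})=2^{-d}\bigl(\psi_{d-1}(b+1)+(-1)^d\psi_{d-1}(a+1)\bigr).\tag{8}$$
*The number of reduction steps does not depend on $m$, $a$ or $b$.*

*(v) Under (3) with $\beta=2$ and $\alpha\in\{0,2\}$, the cumulants of the capacity are*
$$\sum_{k=0}^{m-1}\Delta\kappa_{2k+\alpha/2}(u,\dots,u),\qquad a=b=n-m.\tag{9}$$

**Remark 1.** Each cumulant is thus a polynomial in the values (8), with nested sums of rational terms as coefficients. At fixed order it is evaluated in $O(m)$ arithmetic operations. The first cumulant is the quantity computed in [7]. We do not simplify the nested sums in general, but we do so for the variance in the following case.

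**Corollary 1.** *Under (2) with $\beta=2$ and $m=n=p\ge2$,*
$$\operatorname{Var}C=\frac{2m\,T_m}{(4m^2-1)(4m^2-9)}+\frac{m^2}{4m^2-1}\bigl(\lambda_{m-1}(\rho_m+\rho_{m+1})+\lambda_m(\rho_{m-1}+\rho_m)\bigr)-2\rho_m^2.\tag{10}$$
*Here, with $H_k=\sum_{i=1}^k1/i$,*
$$\lambda_k=\frac{\pi^2}4-\psi_1(k+1),\qquad \rho_k=\frac{k^2\lambda_k}{4k^2-1}+\frac{k-1}{2k-1},$$
$$E_m=\frac{\pi^4}{45}-\frac{2\pi^2}3+\sum_{k=1}^m\frac{4+\pi^2/3-2H_kH_{k-1}-k^{-2}}{k^2},$$
$$\begin{aligned}T_m={}&m^2(3m^2-7)E_m-(m-1)\Bigl(6m^2+3m-10-\frac6m\Bigr)H_mH_{m-1}-3H_m^2\\&-\Bigl(12m^3-\frac{85m}3-\frac{10m}{m^2-1}\Bigr)H_m-\frac43(m^4-m^2-3)\psi_1(m+1)\\&+\frac{\pi^2}{36}\Bigl(20m^3-38m-21+\frac{27}m\Bigr)+4m^3-\frac{14m^2+26m}3+11+\frac9{2m}-\frac5{m-1}.\end{aligned}$$

We turn to general $\beta$. Let $f=m/N$. Let $\nu=p/N$ under (2) and $\nu=1/2$ under (3), so that $f\le\nu\le1-f$. Put
$$r=\sqrt{f(1-f)\nu(1-\nu)},\qquad x_0=(1-2f)(2\nu-1),\qquad x_\pm=x_0\pm4r,$$
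and define $u_k$ and $v$ by
$$u(x_0+4r\cos\theta)=\sum_{k\ge0}u_k\cos k\theta,\qquad v(f,\nu)=\frac14\sum_{k\ge1}ku_k^2.\tag{11}$$
With $w=f/(1-f)$, $t_0=\ln(\nu/(1-\nu))$ and $0\ln0=0$, define
$$\begin{aligned}c(f,\nu)={}&r^2\bigl(t_0^2+2\mathrm{Li}_2(we^{t_0})+2\mathrm{Li}_2(we^{-t_0})-4\mathrm{Li}_2(-w)\bigr)-f-f^2(2\nu-1)t_0\\&-\frac{1+x_0}2(\nu-f)\ln\Bigl(1-\frac f\nu\Bigr)-\frac{1-x_0}2(1-\nu-f)\ln\Bigl(1-\frac f{1-\nu}\Bigr).\end{aligned}\tag{12}$$

**Proposition 2.** *Fix $\beta>0$ and $\alpha>-1$. Under (2), put*
$$\mu=Nc+\Bigl(\frac2\beta-1\Bigr)\Bigl(\frac{u(x_+)+u(x_-)}4-\frac{u_0}2\Bigr),\qquad V=\frac{2v}\beta.\tag{13}$$
*Under (3), put*
$$\mu=Nc+\Bigl(\frac2\beta-1\Bigr)\frac{u(x_+)}4+\frac{\alpha-1}{2\beta}u_0,\qquad V=\frac v\beta.\tag{14}$$
*Let $\varepsilon=N^{-1}\ln^3(N/m)$. There is a constant $K$, depending only on $\alpha$ and $\beta$, such that for all $1\le m\le p\le n$*
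$$|\mathbb E[C]-\mu|\le K\varepsilon,\qquad|\operatorname{Var}C-V|\le K\varepsilon,\qquad d_{\rm TV}\bigl(C,\mathcal N(\mu,V)\bigr)\le\frac{K\varepsilon}V.\tag{15}$$
*Each cumulant of fixed order at least three is uniformly $O(\varepsilon)$. The function $v$ is continuous and positive for $f>0$. Hence all these errors are $O(1/N)$ when $f$ stays away from zero.*

**Remark 2.** At $f=\nu=1/2$ one has $2c=u_0=\pi^2/8-1$, so the limit in [7] follows by continuity of $c$. The order $1/N$ cannot be improved for the mean. Indeed, under (2) with $\beta=2$ and $m=n=p$, the exact formula in [7, remark 1] gives $\mathbb E[C]=\mu+\pi^2/(32m)+O(m^{-2})$.

**Corollary 2.** *Let $0<f<1/2$, and put $q=f(1-f)$, $\delta=1-2f$, $\ell=-\ln\delta$ and $\chi=\mathrm{Li}_2(w)-\mathrm{Li}_2(-w)$. Then*
$$\begin{aligned}v(f,\tfrac12)={}&2q^2\chi^2+\Bigl(\frac{\delta+\delta^3}2\ell+\frac{\delta^3+3\delta-4}6\Bigr)\chi+\frac{\delta^2(3\ell^2+2\ell+1)-1}6\\&+\frac43\Bigl(\frac{\pi^2}{12}+\mathrm{Li}_2(-\delta)-\ell\ln(1+\delta)\Bigr).\end{aligned}\tag{16}$$
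*At the endpoint,*
$$v(\tfrac12,\tfrac12)=\frac{\pi^4}{128}-\frac{\pi^2}{18}-\frac16=0.04603\ldots\tag{17}$$

**Remark 3.** In class D, the standard deviation of the capacity therefore tends to the continuous function $\sqrt{v(f,1/2)/2}$. This proves the conjecture [5, equation (8)]. The value at $f=1/2$ is $0.1517$, which differs from the numerical fit of about $0.77$ reported in [5]. For comparison, the exact standard deviations at $m=n=1$ and $m=n=2$ are $0.155$ and $0.142$.

## 3. Computation of cumulants

Proposition 1 is proved in section 3.1 and corollary 1 in section 3.2. Proposition 2 and corollary 2 are proved in section 3.3.

### 3.1. Exact cumulants with and without particle number constraint

#### 3.1.1. Relations between consecutive dimensions

**Lemma 1.** *The relations (4) hold. Moreover, for any polynomial $h$ in $x$ and $\tau$,*
$$\Delta\kappa_k(xh,G)=\kappa_{k+1}(x,h,G)+\kappa_k(x,h,G)+B_k(h;G),\qquad k\ge0,\tag{18}$$
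$$\kappa_k(x,x,G)=\gamma_k\sum_\Pi\prod_{J\in\Pi}\Delta^2\kappa_{k-1}(J),\qquad k\ge1,\tag{19}$$
*where $\Pi$ runs over all set partitions of $G$.*

*Proof.* Multiply the weight $(1-x)^a(1+x)^b$ by $e^g$, where $g=\imath\sum_jz_jg_j$ and the $z_j$ are real and small. All integrals below are smooth in the $z_j$, because every power of $\tau$ is integrable. The finitely many Hankel determinants $Z_k$ that we need stay nonzero, so orthonormal polynomials $\phi_k$ exist for the deformed bilinear form. Applying $\prod_j\partial/\partial(\imath z_j)$ at $z=0$ to a deformed mean or covariance appends $G$ to the corresponding cumulant.

Integration by parts along the vector field $\sum_i(1-x_i^2)\partial_i$ gives, for the deformed average,
$$N_k\Bigl\langle\sum_ix_i\Bigr\rangle_k=k(b-a)+\Bigl\langle\sum_i\dot g(x_i)\Bigr\rangle_k.$$
Differentiating proves (4).

Let $h_{ij}$ be the matrix of multiplication by $h$ in the basis $\phi_i$. The standard formulas for unitary ensembles [15] read
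$$\Bigl\langle\sum_ih(x_i)\Bigr\rangle_k=\sum_{i<k}h_{ii},\qquad \operatorname{Cov}_k(\tilde h,h)=\sum_{i<k}(\tilde hh)_{ii}-\sum_{i,j<k}\tilde h_{ij}h_{ji}.\tag{20}$$
The matrix of $x$ is tridiagonal, so $\operatorname{Cov}_k(x,h)=x_{k-1,k}h_{k,k-1}$. Consequently
$$(xh)_{kk}=\operatorname{Cov}_{k+1}(x,h)+\operatorname{Cov}_k(x,h)+x_{kk}h_{kk},$$
and differentiating gives (18).

Finally, $\operatorname{Cov}_k(x,x)=x_{k,k-1}^2=Z_{k+1}Z_{k-1}/Z_k^2$. At $z=0$ this is the Jacobi recurrence coefficient $\gamma_k$. Since $\ln Z_k$ generates the cumulants $\kappa_k$, differentiating $\exp(\Delta^2\ln Z_{k-1})$ gives (19). ∎

#### 3.1.2. Summation of the relations

Let $h=x^j\tau^d$ and $X_k=\kappa_k(xh,G)/N_k$, with $X_0=0$. By (4), $\kappa_k(x,h,G)=A_k-jX_k$. Hence (18) becomes
$$(N_{k+1}+j)X_{k+1}-(N_k-j)X_k=A_{k+1}+A_k+B_k(h;G),$$
whose solution is (5).

Next let $Y_k=\kappa_k(x,x,G)$. By (4), $N_kY_k=\kappa_k(x,\dot G)-\kappa_k(x^2,G)$. Taking a difference and using (18) with $h=x$ gives
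$$(N_k+3)Y_{k+1}-(N_k-1)Y_k=\Delta\kappa_k(x,\dot G)-B_k(x;G).$$
After multiplication by $N_k+1$, the left side is $\Delta\bigl((N_k^2-1)Y_k\bigr)$. This proves (7). Isolating the one-block partition in (19) and summing twice proves (6).

For (iv), multilinearity reduces us to lists of monomials $x^{j_i}\tau^{d_i}$, $i=1,\dots,l$. Compare such lists lexicographically by
$$\Bigl(l,\ \sum_id_i,\ \sum_ij_i,\ j_1,\dots,j_l\Bigr).$$
Throughout, replace the terms $\kappa(x,I)$ and $\kappa(x,\dot G)$ in $B_k$ and in (7) by means of (4).

If some $j_i$ is positive, apply (5) to the first such entry. Every list on the right is shorter, or has lower total $\tau$-degree, or has lower total $x$-degree, or arises by moving one factor $x$ to a later entry. It is therefore smaller.

If all $j_i$ vanish, apply (6) and (7). Apart from $\kappa_1(G)$, every list on the right is shorter or has lower total $\tau$-degree.

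Each step produces finitely many lists and the order is well founded, so the reduction terminates. It ends at values $\kappa_1(G)$ with $G$ a list of powers of $\tau$, which are polynomials in the cumulants of $\tau$. These cumulants are (8), because $(1+x)/2$ has the law $\mathrm{Beta}(b+1,a+1)$ when $k=1$.

For (v), take $a=b$ and $g=\imath zu$. The deformed weight is even, so $\phi_k$ has the parity of $k$. The product $\prod_{i<j}(x_i^2-x_j^2)\prod_ix_i^{\alpha/2}$ is therefore, up to sign, the determinant of the monic orthogonal polynomials of degrees $2k+\alpha/2$, $k<m$. By Andréief's identity, the deformed normalization of (3) is a constant times
$$\prod_{k<m}\frac{Z_{2k+1+\alpha/2}}{Z_{2k+\alpha/2}}.$$
Logarithmic differentiation gives (9). This completes the proof of proposition 1.

### 3.2. Variance for equal subsystems

Let $a=b=0$ and $\sigma=1-x^2$, so that $\gamma_k=k^2/(4k^2-1)$. Let $\mathcal K_m$ be the Christoffel–Darboux kernel. By (20),
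$$\kappa_m(u,u)-\kappa_m(\sigma^2\tau^2,\tau^2)=\frac12\iint(x^2-y^2)^2\tau(x)^2\tau(y)^2\mathcal K_m(x,y)^2\,dx\,dy.$$
Insert $(x-y)^2\mathcal K_m^2=\gamma_m\bigl(\phi_m(x)\phi_{m-1}(y)-\phi_{m-1}(x)\phi_m(y)\bigr)^2$. By parity, the right side becomes
$$\gamma_m\bigl((x^2\tau^2)_{mm}(\tau^2)_{m-1,m-1}+(\tau^2)_{mm}(x^2\tau^2)_{m-1,m-1}\bigr)-2\kappa_m(x,x\tau^2)^2.\tag{21}$$

Parity and (4) give
$$\kappa_k(x)=\kappa_k(x,\tau^2)=0,\qquad\kappa_k(x,\tau)=\tfrac12,\qquad k\ge1.\tag{22}$$
Then (7) and (19) give $\Delta^2\kappa_{k-1}(\tau^2)=k^{-2}$. Since $\kappa_1(\tau^2)=\pi^2/12$, we obtain $(\tau^2)_{kk}=\lambda_k$.

Write $\tilde\rho_k=\kappa_k(x,x\tau^2)$. For $k\ge1$, (18) gives $(x^2\tau^2)_{kk}=\tilde\rho_k+\tilde\rho_{k+1}$ and $(x\tau)_{kk}=1$. By (4), $2k\tilde\rho_k=\kappa_k(\sigma\tau^2+2x\tau)$. Taking a difference,
$$(2k+3)\tilde\rho_{k+1}-(2k-1)\tilde\rho_k=\lambda_k+2,\qquad\tilde\rho_1=\lambda_1/3.$$
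The solution is $\tilde\rho_k=\rho_k$. Thus (21) equals the last two terms of (10). The first term is $\kappa_m(\sigma^2\tau^2,\tau^2)$, as computed in appendix A. This proves corollary 1.

### 3.3. Asymptotic capacity

Below, $K$ denotes constants that depend only on $\alpha$, $\beta$ and the order of the moment considered.

#### 3.3.1. Loop equation and a uniform moment bound

Under (2), put $y=(1+x)/2$ and $\varkappa=0$. Under (3), put $y=1-x^2$, $a=0$, $b=n-m$ and $\varkappa=(\alpha+1)/\beta-1$. In both cases $N=2m+a+b$, and the density on $(0,1)^m$ is proportional to
$$\prod_{i<j}|y_i-y_j|^\beta\prod_iy_i^{\frac\beta2(b+1)-1}(1-y_i)^{\frac\beta2(a+1+\varkappa)-1}.$$
Let $s(y)=y(1-y)$. Then $C=\sum_iU(y_i)$, where $U=s\ln^2(y/(1-y))$ under (2) and $U=y\operatorname{artanh}^2\sqrt{1-y}$ under (3).

Let $\Gamma$ be the positively oriented rhombus with vertices $0$, $1$, $\frac12\pm\frac\imath2$, and let $\Gamma'$ be the one with vertices $0$, $1$, $\frac12\pm\frac\imath4$. On and inside $\Gamma$, except at $0$ and $1$, the function $U$ is analytic and
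$$|U|+|sU'|\le K|s|\,(1+\ln^2|s|).\tag{23}$$

Define $R(z)=\sqrt{(z-y_-)(z-y_+)}\sim z$ by
$$N^2R^2=\bigl(b(1-z)-az\bigr)^2-4m(m+a+b)s(z).$$
Then $y_\pm=y_0\pm2r_0$. Under (2), $y_0=(1+x_0)/2$ and $r_0=r$. Under (3), $r_0=f(1-f)$ and $y_0=1-2r_0$. In both cases $r_0\ge f/2$. Let
$$d\omega=\frac{N\sqrt{(y_+-y)(y-y_-)}}{2\pi s(y)}\,dy$$
be the Wachter measure [16] on $[y_-,y_+]$. Put $S(z)=\sum_i(z-y_i)^{-1}$, $S_0(z)=\int(z-y)^{-1}d\omega$, and
$$W=2S+\frac bz+\frac a{z-1},\qquad W_0=2S_0+\frac bz+\frac a{z-1},\qquad X=s(z)(S-S_0).$$
Comparing jumps and residues shows that $W_0=-NR/s$. In particular $\omega$ has mass $m$.

We integrate by parts along
$$\mathcal D_z=\sum_i\frac{s(y_i)}{z-y_i}\partial_i,\qquad\text{where}\quad\frac{s(y)}{z-y}=\frac{s(z)}{z-y}+y+z-1 .$$
There are no boundary terms, because $s$ times the weight vanishes at $0$ and $1$. The divergence of $\mathcal D_z$ with respect to the density, multiplied by $2/\beta$, is
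$$sS^2+\bigl(b(1-z)-az\bigr)S+m(m+a+b)+\sum_ie_z(y_i),$$
$$e_z(y)=\Bigl(\frac2\beta-1\Bigr)\frac{s(y)}{(z-y)^2}-\frac{\varkappa y}{z-y}.$$
The first three terms equal $s(W^2-W_0^2)/4=X(W+W_0)/2$. Hence, for $z\notin[0,1]$ and every $C^1$ function $F$ with $F$ and $s(y_i)\partial_iF$ bounded,
$$\mathbb E\Bigl[F\Bigl(X\frac{W+W_0}2+\sum_ie_z(y_i)\Bigr)\Bigr]=-\frac2\beta\,\mathbb E[\mathcal D_zF].\tag{24}$$

**Lemma 2.** *Let $\Omega=\{z\ne0,1:\ |z|\le2,\ \operatorname{dist}(z,[0,1])\ge|s(z)|/10\}$. For each $k\ge1$ we have $\mathbb E|X(z)|^{2k}\le K$, uniformly in $z\in\Omega$, $m\ge1$ and $a,b\ge0$.*

*Proof.* For $z\in\Omega$ and $y\in[0,1]$ we have
$$|s(z)|+s(y)\le K|z-y|.\tag{25}$$
The numbers $(z-y)^{-1}$, $y\in[0,1]$, lie in a sector whose opening $\vartheta$ is the angle subtended by $[0,1]$ at $z$. If $\vartheta>\pi/2$, then
$$\operatorname{dist}(z,[0,1])=|\operatorname{Im}z|=|s(z)|\sin\vartheta,$$
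so $\sin\vartheta\ge1/10$. There is therefore a phase $e^{\imath\phi}$, depending only on $z$, such that
$$\operatorname{Re}\frac{e^{\imath\phi}}{z-y}\ge\frac1{K|z-y|}\qquad\text{for all }y\in[0,1].$$

Both $W$ and $W_0$ are positive combinations of such numbers, and $W-W_0=2X/s$. With $\Theta=|W_0|+|X/s|$, it follows that
$$\sum_i\frac1{|z-y_i|}\le K\Theta,\qquad\operatorname{Re}\bigl(e^{\imath\phi}(W+W_0)\bigr)\ge\frac\Theta K.$$
By (25), each of $|\sum_ie_z(y_i)|$, $|\mathcal D_zX|$ and $|\mathcal D_z\bar X|$ is at most $K\Theta$.

Take $F=\bar X|X|^{2k-2}$ in (24), multiply by $e^{\imath\phi}$ and take real parts. This gives
$$\mathbb E\bigl[|X|^{2k}\Theta\bigr]\le K\,\mathbb E\bigl[(|X|^{2k-1}+|X|^{2k-2})\Theta\bigr].$$
Young's inequality yields $\mathbb E[|X|^{2k}\Theta]\le K\,\mathbb E[\Theta]$. Both $|X|^{2k}$ and $\Theta$ are increasing functions of $|X|$, so $\mathbb E|X|^{2k}\,\mathbb E[\Theta]\le\mathbb E[|X|^{2k}\Theta]$. Dividing by $\mathbb E[\Theta]$ proves the lemma. ∎

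#### 3.3.2. Gaussian approximation

The contours $\Gamma$ and $\Gamma'$ lie in $\Omega\cup\{0,1\}$. By Cauchy's formula,
$$C-\int U\,d\omega=\frac1{2\pi\imath}\oint_\Gamma\frac UsX\,dz.\tag{26}$$
By (23) and lemma 2, the left side has uniformly bounded moments of every order.

Fix $z\in\Gamma\setminus\{0,1\}$. The following two quantities also have uniformly bounded moments:
$$s(z)\Bigl(\sum_ie_z(y_i)-\int e_z\,d\omega\Bigr),\qquad s(z)\Bigl(\mathcal D_zC-\int\frac{s(y)U'(y)}{z-y}\,d\omega\Bigr).\tag{27}$$
The first equals $(1-2/\beta)sX'-\varkappa zX$. The term $sX'$ is controlled by Cauchy's formula on the disc of radius $|s(z)|/10$ about $z$, which lies in $\Omega$. For the second, apply (26) on $\Gamma'$ to the function $s(y)U'(y)/(z-y)$, and use $\operatorname{dist}(z,\Gamma')\ge|s(z)|/K$.

Now take $F=\varphi(C)$ with $\varphi\in C^1(\mathbb R)$, and write $\|\varphi\|_*=\|\varphi(C)\|_2+\|\varphi'(C)\|_2$. Multiply (24) by $s(z)$ and use $s(W+W_0)/2=X-NR$. Lemma 2 and (27) give
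$$\mathbb E[\varphi(C)X]=\frac s{NR}\Bigl(\mathbb E[\varphi(C)]\int e_z\,d\omega+\frac2\beta\mathbb E[\varphi'(C)]\int\frac{sU'}{z-y}\,d\omega\Bigr)+O\Bigl(\frac{\|\varphi\|_*}{N|R|}\Bigr).\tag{28}$$

We insert (28) into (26). On $\Gamma$, both distances $|z-y_\pm|$ are at least $|s|/K$, and one of them is at least $2r_0\ge f$. Hence $|R|^2\ge|s|(|s|+f)/K$, and the error contributes at most
$$\frac{K\|\varphi\|_*}N\int_0^1\frac{1+\ln^2t}{\sqrt{t(t+f)}}\,dt\le K\varepsilon\|\varphi\|_*.$$

For the main terms, write $U(y_0+2r_0\cos\theta)=\sum_{k\ge0}U_k\cos k\theta$. This function of $\theta$ has a uniformly bounded first derivative and a square-integrable second derivative. Thus $\sum k^2U_k^2\le K$ and $\sum k|U_k|<\infty$.

Put $z=y_0+r_0(\zeta+\zeta^{-1})$ with $|\zeta|<1$. From $W_0=-NR/s$ and $\varkappa a=0$ we obtain
$$\frac1N\int e_z\,d\omega=\Bigl(\frac2\beta-1\Bigr)\frac{R'-1}2+\frac\varkappa2\Bigl(1+\frac R{1-z}\Bigr).$$
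The Stieltjes transforms of the Chebyshev polynomials of the second kind give
$$\frac1N\int\frac{sU'}{z-y}\,d\omega=\frac12\sum_{k\ge1}kU_k\zeta^k.$$
Shrinking $\Gamma$ onto $[y_-,y_+]$, we find for $k\ge1$
$$\oint\frac UR\frac{dz}{2\pi\imath}=U_0,\qquad\oint\frac{U\zeta^k}R\frac{dz}{2\pi\imath}=\frac{U_k}2,\qquad\oint\frac{UR'}R\frac{dz}{2\pi\imath}=\frac{U(y_+)+U(y_-)}2,$$
while $\oint U\,dz/(1-z)=0$. By (23), these identities remain valid when $y_-=0$ or $y_+=1$. We have proved
$$\bigl|\mathbb E[(C-\mu)\varphi(C)]-V\,\mathbb E[\varphi'(C)]\bigr|\le K\varepsilon\|\varphi\|_*,\tag{29}$$
where
$$\mu=\int U\,d\omega+\Bigl(\frac2\beta-1\Bigr)\Bigl(\frac{U(y_+)+U(y_-)}4-\frac{U_0}2\Bigr)+\frac\varkappa2U_0,\qquad V=\frac1{2\beta}\sum_kkU_k^2.\tag{30}$$

Taking $\varphi(C)=(C-\mu)^l$ for $l=0,1,2,\dots$ shows by induction that each moment of $C-\mu$ is within $K\varepsilon$ of the corresponding moment of $\mathcal N(0,V)$. All these moments are bounded, so the same holds for the cumulants.

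For continuous $h$ with $0\le h\le1$, Stein's equation
$$V\varphi'(t)-(t-\mu)\varphi(t)=h(t)-\mathbb E[h(\mathcal N(\mu,V))]$$
has a solution with $|\varphi|\le\sqrt{\pi/(2V)}$ and $|\varphi'|\le2/V$ [17, lemma 2.4]. Since $V\le K$, (29) gives the total variation bound in (15).

#### 3.3.3. Evaluation of the coefficients

It remains to identify (30) with (13) and (14). Under (2), $U_k=u_k$. Under (3), $x=4r\sin(\theta/2)$, so $U_k=(-1)^ku_{2k}$, $U(y_+)=0$ and $U(y_-)=u(x_+)$. In the variable $x$, the measure $\omega$ of (3) is that of (2) at $\nu=1/2$, folded onto $x>0$. It therefore suffices to prove $\int U\,d\omega=Nc$ under (2).

Put $\xi^2=we^{-t_0}$ and $\eta^2=we^{t_0}$, so that $0<\xi,\eta\le1$. At $y=y_0+2r\cos\theta$,
$$y=\nu(1-f)|1+\xi e^{\imath\theta}|^2,\qquad1-y=(1-\nu)(1-f)|1-\eta e^{\imath\theta}|^2.$$
Hence
$$t:=\ln\frac y{1-y}=\sum_{k\in\mathbb Z}t_{|k|}e^{\imath k\theta},\qquad t_k=\frac{\eta^k-(-\xi)^k}k\quad(k\ge1).$$
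With a bar denoting the average over $\theta$, we have $\int U\,d\omega=Nr^2\,\overline{t^2(1-\cos2\theta)}$. By Parseval's identity, $\overline{t^2}$ is the first bracket of (12), and
$$\overline{t^2\cos2\theta}=t_1^2+2t_0t_2+2\sum_{k\ge1}t_kt_{k+2}.$$
We sum the series using
$$2\sum_{k\ge1}\frac{z^k}{k(k+2)}=(z^{-2}-1)\ln(1-z)+\frac1z+\frac12$$
at $z=\xi^2$, $\eta^2$ and $-\xi\eta$. Substituting
$$r\xi=f(1-\nu),\quad r\eta=f\nu,\quad\frac{1-\xi^2}{1+\xi\eta}=1-\frac f\nu,\quad\frac{1-\eta^2}{1+\xi\eta}=1-\frac f{1-\nu}$$
turns $-r^2\,\overline{t^2\cos2\theta}$ into the remaining terms of (12).

The bound $\sum k^2u_k^2\le K$ makes the series for $v$ uniformly convergent, so $v$ is continuous. It is positive because $u$ is not constant on any interval. This completes the proof of proposition 2.

For corollary 2, let $\nu=1/2$ and $f<1/2$. Then $x_+=2\sqrt q$, only even $k$ occur in (11), and the $u_k$ decay geometrically. The differentiation formula for Chebyshev polynomials gives
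$$x_+\frac{du_0}{dx_+}=\sum_lu_l\,l,\qquad x_+\frac{du_k}{dx_+}=ku_k+2\sum_{l>k}lu_l\quad(k\ge2\text{ even}).$$
Therefore
$$x_+\frac{dv}{dx_+}=\frac12\Bigl(\sum_kku_k\Bigr)^2=\frac12\Bigl(x_+\frac{du_0}{dx_+}\Bigr)^2.$$
Here $u=(1-2q-2q\cos2\theta)t^2/4$, so the two averages computed above give $u_0=(1-2q)\chi-2f+\delta\ell$. With primes now denoting $d/df$, we have $q'=\delta$, $\ell'=2/\delta$ and $\chi'=\ell/q$. Thus
$$v'=\frac q\delta(u_0')^2=\frac\delta q(2q\chi-\delta\ell)^2.\tag{31}$$

Write the right side of (16) as $2q^2\chi^2+Q_1\chi+Q_0$. Then
$$Q_1'=-(1+3\delta^2)\ell,\qquad Q_0'=-2\delta\ell^2+\frac{2\ell}3\Bigl(\delta+\frac4{1+\delta}\Bigr).$$
Using $4q=1-\delta^2$, its derivative equals (31). Both sides of (16) vanish as $f\to0$, which proves (16). Letting $f\to1/2$, where $\chi\to\pi^2/4$, gives (17).

## 4. Conclusion

We extended the exact mean capacity of fermionic Gaussian states to all cumulants for $\beta=2$ in the classes A, D and C. For every fixed $\beta>0$, we determined the mean and variance with a uniform error, and proved Gaussian fluctuations when the subsystem fraction stays away from zero. The exact cumulants are nested sums, which we simplified only for the variance at $m=n=p$. A compact form for general dimensions and exact formulas for $\beta=1,4$ remain open.

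## Appendix A. Intermediate sequences for corollary 1

Let $a=b=0$. For a polynomial $P(x)$, define the sequence in $m$
$$[P]^{(l)}=\sum_i\binom li\kappa_m\bigl(P\,\partial_\tau^i\tau^2,\ \partial_\tau^{l-i}\tau^2\bigr).$$
We need $[\sigma^2]^{(0)}$. Abbreviate $\psi=\psi_1(m+1)$.

By (22), $[x]^{(3)}=6$. Applying (7) and (19) to $G=(\tau,\tau)$ and then to $G=(\tau^2,\tau^2)$ gives
$$\Delta^2\kappa_{m-1}(\tau,\tau)=-\frac1{2m^2},\qquad\Delta^2\kappa_{m-1}(\tau^2,\tau^2)=\frac{\pi^2/3-2H_mH_{m-1}}{m^2}-\frac1{m^4}.$$
With $\kappa_1(\tau,\tau)=\pi^2/12$ and $\kappa_1(\tau^2,\tau^2)=\pi^4/45$, we obtain
$$[1]^{(2)}=4(m\psi+H_m),\qquad\Delta[1]^{(0)}=E_m+4\psi.$$

Let $(\mathcal My)_m=y_m/(2m)+y_{m+1}/(2m+2)$. By (22), the term $B_m$ in (18) vanishes for these lists when $m\ge1$. Thus (4) and (18) give
$$\Delta[xP]^{(l)}=\mathcal M\bigl([P]^{(l+1)}+[\dot P]^{(l)}\bigr).$$
For $P=1,x,\sigma,x\sigma$, this reads
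$$\begin{aligned}\Delta[x]^{(1)}&=\mathcal M[1]^{(2)},\\\Delta\Bigl(\tfrac{4m^2-1}{2m}[\sigma]^{(l)}\Bigr)&=(2m+1)\bigl(\Delta[1]^{(l)}-\mathcal M[x]^{(l+1)}\bigr),\qquad l=0,2,\\\Delta\bigl((m^2-1)[x\sigma]^{(1)}\bigr)&=m(m+1)\,\mathcal M[\sigma]^{(2)},\\\Delta\Bigl(\tfrac{(4m^2-1)(4m^2-9)}{2m}[\sigma^2]^{(0)}\Bigr)&=(4m^2-1)(2m+3)\Bigl(\Delta[\sigma]^{(0)}+\mathcal M\bigl(2[\sigma]^{(0)}-[x\sigma]^{(1)}\bigr)\Bigr).\end{aligned}$$
At $m=1$ the variable $x$ is uniform, and beta integrals give the initial values
$$[x]^{(1)}=\frac{5\pi^2}{12},\qquad[\sigma]^{(2)}=\frac{4\pi^2}9-\frac{10}3,\qquad[\sigma]^{(0)}=\frac{2\pi^4}{135}-\frac{5\pi^2}{36},$$
$$[x\sigma]^{(1)}=\frac{5\pi^2}{36}-1,\qquad[\sigma^2]^{(0)}=\frac{8\pi^4}{675}-\frac{5\pi^2}{36}+\frac15.$$
The solutions, the last two for $m\ge2$, are
$$\begin{aligned}{}[x]^{(1)}&=4m\psi+4H_m+2H_mH_{m-1}-\frac{\pi^2}4,\\ [\sigma]^{(2)}&=\frac{2m}{4m^2-1}\Bigl(4m^2\psi-8m+4+\frac3m\Bigr),\\ [\sigma]^{(0)}&=\frac{2m^3E_m}{4m^2-1}-\frac{2(m-1)}{2m-1}H_mH_{m-1}-2H_m+\frac{\pi^2(4m^2+2m-3)}{12(4m^2-1)},\\ [x\sigma]^{(1)}&=\frac{4m(2m^2+1)}{3(4m^2-1)}\psi+\frac1{m^2-1}\Bigl(\frac{4H_m-5m^2+4m}3+\frac{6m^2-6m-3}{4m^2-1}\Bigr),\\ [\sigma^2]^{(0)}&=\frac{2m\,T_m}{(4m^2-1)(4m^2-9)}.\end{aligned}$$

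Each line is proved by induction. For the last one, the step from $m=1$ gives $T_2=4\pi^4/9-39\pi^2/8+7/4$, in agreement with corollary 1. For the inductive steps, substitute
$$H_{m+1}=H_m+\frac1{m+1},\qquad H_{m-1}=H_m-\frac1m,\qquad\psi_1(m+2)=\psi-\frac1{(m+1)^2},$$
together with the definition of $E_{m+1}-E_m$. The coefficients of $E_m$, $H_m^2$, $H_m$, $\psi$, $\pi^2$ and $1$ on the two sides of each recurrence then agree as rational functions of $m$.
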